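\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GML}{\ensuremath{\mathcal{GML}}}
\newcommand{\EPGML}{\ensuremath{\exists^+\mathcal{GML}}}
\newcommand{\GN}{\mathcal{N}}
\newcommand{\RN}{\mathcal{R}}
\newcommand{\Fe}{F_{\varepsilon_0}}
\newcommand{\FE}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\MAX}{\mathrm{MAX}}
\newcommand{\MKS}{\mathrm{MAX}\text{-}k\text{-}\mathrm{SUM}}
\newcommand{\RANK}{\mathrm{RANK}}
\newcommand{\DISC}{\mathrm{DISC}}
\newcommand{\unr}{\mathsf{Unr}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{Translating Monotonic GNNs with Rank-Weighted Aggregation\\
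into Logic Goes Beyond Peano Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic graph neural networks (GNNs) have finite logical descriptions: Wa{\l}\k{e}ga and Cuenca Grau showed that each is equivalent to a formula of existential-positive graded modal logic. Their argument rests on a well-quasi-order, and does not say how large the formula is or how hard it is to find.

We answer both questions, in exact arithmetic, for monotonic GNNs with semialgebraic combination functions that aggregate by sums, maxima, sums of the $k$ largest values, or rank-discounted sums. For networks of description length $n$, the worst-case cost of translation is $\Fe(\Theta(n))$, where $\Fe$ outgrows every provably recursive function of Peano arithmetic. The lower bound holds against all of first-order logic, for networks of width one that do nothing but take rank-discounted sums. The statement that all these networks have equivalent formulae is true, but Peano arithmetic cannot prove it. We also show that equivalence of two networks from the class is $\FE$-complete.

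The main tool is a density theorem for the values that repeated rank-weighted aggregation can produce.
\end{abstract}

\section{Introduction}

A graph neural network (GNN) classifies a node by repeatedly aggregating numerical features of its neighbours. A logical formula that classifies all nodes in the same way is a valuable object, since it explains every prediction and can be handed to a reasoner. This has motivated many translations of GNNs into logic \cite{barcelo,tena,blt,nunn,grohe}, most of which depend on particular activation and aggregation functions.

Wa{\l}\k{e}ga and Cuenca Grau \cite{wc,wc0} removed this dependence for \emph{monotonic} GNNs (MGNNs). Whatever non-decreasing functions such a network uses, it is equivalent to a formula of existential-positive graded modal logic, \EPGML. The reason is that trees of bounded height are well-quasi-ordered, so the network has finitely many minimal accepted trees. For explanation and verification, however, one also needs to know how large these trees are, and what it takes to reason about the network.

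In this paper we determine these costs for a broad class of finitely described MGNNs. The worst case is attained by a very small network. Sort the values of a node's neighbours as $x_1\ge x_2\ge x_3\ge\cdots$, and give the node the new value
\begin{equation}\label{eq:intro}
\tfrac12x_1+\tfrac14x_2+\tfrac18x_3+\cdots .
\end{equation}
Start from one-bit labels, repeat this $L$ times, and accept if the result is at least $1/2$. The \emph{discounted sum} \eqref{eq:intro} is a known pooling operation: it is the expected maximum when each neighbour is dropped with probability $1/2$ \cite{wugu}. The network is monotonic, so it has an equivalent formula. We show the following (Theorems~\ref{th:lower} and~\ref{th:pa}):
\begin{compactitem}
\item Every equivalent first-order formula has \textbf{quantifier rank at least $\Fe(L-c)$}, for a constant $c$ and all $L\ge c$.
\item The statement that an equivalent formula exists for every $L$ is \textbf{unprovable in Peano arithmetic} (PA).
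\end{compactitem}
Here $\Fe$ is the function at level $\varepsilon_0$ of the fast-growing hierarchy. For comparison, towers of exponentials appear at level $3$ and Ackermann's function at level $\omega$. Neither result depends on the constants in the example. The first holds for every threshold in $(0,1)$ and every sequence of non-negative weights with sum $1$ whose consecutive tail sums have bounded ratios. The second holds for every rational threshold and rational discount factor in $(0,1)$.

The lower bound is matched on the class of \emph{semialgebraic} MGNNs. These have non-negative features and semialgebraic combination functions, and they may use $\SUM$, $\MAX$, $\MKS$ and discounted sums (Theorems~\ref{th:upper} and~\ref{th:equiv}):
\begin{compactitem}
\item A semialgebraic MGNN of description length $n$ can be \textbf{translated into \EPGML{} in time $\Fe(n+c)$}.
\item Equivalence of semialgebraic MGNNs is \textbf{$\FE$-complete}. Hardness needs only non-negative weights, truncated ReLU, sums and discounted sums.
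\end{compactitem}

All our lower bounds come from one numerical fact (Theorem~\ref{th:density}):
\begin{compactitem}
\item Near each point of $(0,1)$, the \textbf{gaps between the possible outputs} of $L$ rounds of such aggregation are at most $2^{-\Fe(L-c)}$, where $c$ depends on the point and the weights.
\end{compactitem}
A formula must place each of these outputs on the correct side of the threshold, and so it must distinguish very many neighbourhoods. The idea that averaging can produce gaps this small comes from the fusible numbers of Erickson, Nivasch and Xu \cite{enx}.

In short, the well-quasi-order argument of \cite{wc} cannot be replaced by any argument within PA, even for the single family of networks given by \eqref{eq:intro}.

\section{Related Work}

Barcel\'o et al.\ \cite{barcelo} identified graded modal logic as the first-order part of aggregate-combine GNNs. Tena Cucala et al.\ \cite{tena} computed equivalent Datalog programs for monotonic max-sum GNNs with unbounded activations. The results of Wa{\l}\k{e}ga and Cuenca Grau \cite{wc,wc0} are our starting point. They cover arbitrary monotonic layers and give no size bounds. For local sum GNNs with weights of either sign, satisfiability is PSPACE-complete with truncated ReLU \cite{blt,nunn}, and undecidable with ReLU when messages travel in both directions \cite{blt}. Weighting values by their rank goes back to Yager \cite{yager}, and geometric rank weights are used for pooling in \cite{wugu,kl}.

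The closest mathematical precedent is the set of fusible numbers, generated from $0$ by the operation $(x+y+1)/2$ for $|x-y|<1$. Erickson, Nivasch and Xu \cite{enx} proved that it has order type $\varepsilon_0$ and that its gaps beyond $n$ are at most $1/\Fe(n-O(1))$. They derived statements unprovable in PA. The sum \eqref{eq:intro} is a nested average, which suggested the connection. Their proof analyses an exactly self-similar set of dyadic numbers. Ours is an approximation argument that applies to a wide class of real weights. Obtaining unprovability from growth rates is classical \cite{bw}, and Friedman did so for well-quasi-orders on trees \cite{simpson}.

Known $\FE$-complete problems concern priority channel systems \cite{hss} and nested counter systems \cite{dt}. Our upper bound borrows two ideas from the verification of infinite-state systems: finding minimal elements by testing limit configurations \cite{vj}, and bounding descending chains of downward-closed sets \cite{ls}. Our hardness proof follows Mayr and Meyer \cite{mm} in combining a fast-growing gadget with a bounded form of Hilbert's tenth problem.

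\section{Background}

\paragraph{Graphs and Trees}
We use the setting of \cite{wc}. Graphs are finite, undirected and simple, and each node $v$ has a label $\lambda(v)\in\{0,1\}^d$. A \emph{pointed graph} $(G,v)$ has one distinguished node. Trees are pointed at their root, and $|T|$ is the number of nodes of $T$. An \emph{injective homomorphism} between trees is an injective map that preserves the root and the edges and does not decrease labels. It is an \emph{embedding} if it preserves labels exactly. We write $T\preceq T'$ if $T$ embeds in $T'$.

\paragraph{Graph Neural Networks}
A GNN with $L$ layers computes features $\lambda^{(0)}=\lambda$ and
\[
\lambda^{(\ell+1)}(v)=\mathsf{comb}_\ell\bigl(\lambda^{(\ell)}(v),\ \mathsf{agg}_\ell\{\!\{\lambda^{(\ell)}(u)\mid u\in N_G(v)\}\!\}\bigr),
\]
where $N_G(v)$ is the set of neighbours of $v$. It \emph{accepts} $(G,v)$ if the last component of $\lambda^{(L)}(v)$ is at least a threshold $t$. Throughout, features are non-negative reals and arithmetic is exact. Vectors are ordered componentwise. For multisets, $M\le M'$ means that some injection sends each element of $M$ to an element of $M'$ that is at least as large. An \emph{MGNN} is a GNN whose aggregation and combination functions are non-decreasing.

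Our aggregations act componentwise and return $0$ on the empty multiset. The standard ones are $\SUM$, $\MAX$, and $\MKS$, the sum of the $k$ largest values. A layer is \emph{simple} if $\mathsf{comb}(\mathbf x,\mathbf y)=\sigma(\mathbf b+\mathbf{xA}+\mathbf{yC})$. A \emph{positive-weight GNN} has simple layers with non-negative matrices, non-decreasing $\sigma$, and standard aggregations. We write $\tr{x}=\min(\max(x,0),1)$ for the truncated ReLU.

\begin{definition}
Let $w=(w_1,w_2,\dots)$ be non-negative reals with sum $1$, and let $W_i=\sum_{j>i}w_j$. The \emph{rank-weighted aggregation} $\RANK_w$ maps a multiset $x_1\ge\dots\ge x_n\ge0$ to $\sum_{i\le n}w_ix_i$. We call $w$ \emph{regular} if there is $\theta>0$ with $W_{i+1}\ge\theta W_i$ for all $i\ge0$. For $0<\gamma<1$, the \emph{discounted sum} $\DISC_\gamma$ is the case $w_i=(1-\gamma)\gamma^{i-1}$.
\end{definition}

Each $\RANK_w$ is non-decreasing, because the $i$-th largest element of a multiset is. Geometric weights are regular, and so are power laws $w_i\propto i^{-s}$ with $s>1$.

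\begin{definition}
The \emph{rank network} $\RN^{w,t}_L$ is the MGNN with $d=1$, threshold $t$, and $L$ layers of the form $\lambda^{(\ell+1)}(v)=\RANK_w\{\!\{\lambda^{(\ell)}(u)\mid u\in N_G(v)\}\!\}$. We write $\RN^{\gamma,t}_L$ when the aggregation is $\DISC_\gamma$.
\end{definition}

\begin{definition}
An MGNN $\GN$ is \emph{semialgebraic} if its threshold is rational, each aggregation is $\SUM$, $\MAX$, $\MKS$ or $\DISC_\gamma$ with rational $\gamma$, and each combination function is given by a first-order formula over $(\mathbb R,+,\cdot,<)$ with rational constants. Its description length, with numbers in binary, is $\|\GN\|$. We assume $\|\GN\|\ge L+d$.
\end{definition}

This class contains the positive-weight GNNs with rational parameters and ReLU or truncated ReLU. It also contains $\RN_L^{\gamma,t}$ for rational $\gamma$ and $t$.

\paragraph{Logical Classifiers}
Graded modal logic \GML{} is built from $\top$, $\bot$ and propositions $p_i$, which test the $i$-th bit of the label. It has the Boolean connectives and formulae $\Diamond^{\ge k}\varphi$, which say that at least $k$ neighbours satisfy $\varphi$. Its negation-free fragment is \EPGML. \emph{First-order} formulae have one free variable and may use equality, adjacency and the label bits. Two classifiers are \emph{equivalent} if they agree on all pointed graphs.

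\section{A Toolkit for Measuring Translations}\label{sec:toolkit}

\subsection{Locality and Unravelling}\label{sec:locality}

The \emph{unravelling} $\unr^L(G,v)$ is the tree of walks of length at most $L$ from $v$, where a walk carries the label of its last node. A GNN runs on a tree \emph{downwards} if each node aggregates over its children only. For a tree $U$ whose root $v$ has child subtrees $U_1,\dots,U_r$, define the \EPGML{} formula
\[
\psi_U=\bigwedge_{\lambda(v)_i=1}p_i\ \wedge\bigwedge_{\emptyset\ne I\subseteq\{1,\dots,r\}}\Diamond^{\ge|I|}\bigvee_{i\in I}\psi_{U_i}.
\]
This refines the characteristic formulae of \cite{wc}. The conjuncts for all sets $I$ ensure that different children can be matched to different neighbours.

\begin{proposition}\label{pr:local}
Let $\GN$ be an MGNN with $L$ layers.
\begin{compactenum}[(a)]
\item $\GN$ accepts $(G,v)$ iff it accepts $\unr^L(G,v)$ downwards.
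\item Downward acceptance is preserved under injective homomorphisms of trees.
\item If $U$ has height at most $L$, then $(G,v)\models\psi_U$ iff $U$ has an injective homomorphism to $\unr^L(G,v)$.
\end{compactenum}
\end{proposition}

Thus $\GN$ is equivalent to the disjunction of $\psi_U$ over the minimal trees $U$ of height at most $L$ that it accepts downwards. By the well-quasi-order theorem of \cite{wc}, this disjunction is finite.

For lower bounds we need trees on which the direction of evaluation is irrelevant. An \emph{$L$-tree} is a tree of height at most $L$, with one-bit labels, in which label $1$ occurs only at depth $L$. Given $w$, put
\[
A_0=\{0,1\},\qquad A_{k+1}=\{\RANK_w(M)\mid M\text{ a finite multiset over }A_k\}.
\]

\begin{proposition}\label{pr:ltrees}
On an $L$-tree, the ordinary and downward runs of $\RN_L^{w,t}$ give the root the same final feature, called the \emph{value} of the tree. The set of values of $L$-trees is $A_L$.
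\end{proposition}

\subsection{Ordinals and Fast-Growing Functions}

Let $\omega_0=1$, $\omega_{n+1}=\omega^{\omega_n}$ and $\varepsilon_0=\sup_n\omega_n$. Each $\alpha<\varepsilon_0$ has a Cantor normal form $\omega^{\alpha_1}+\dots+\omega^{\alpha_n}$ with $\alpha>\alpha_1\ge\dots\ge\alpha_n$ and $n\ge0$. Its \emph{size} is $|\alpha|=1+\sum_i|\alpha_i|$. Its \emph{maximal coefficient} $\mc(\alpha)$ is the largest number of equal terms in this form or, recursively, in that of an exponent. The \emph{natural sum} $\oplus$ merges the terms of normal forms. For limit ordinals in normal form, put
\[
(\beta+\omega^{\xi+1})[n]=\beta+\omega^\xi\cdot(n+1),\qquad (\beta+\omega^{\xi})[n]=\beta+\omega^{\xi[n]}\quad(\xi\text{ a limit}).
\]
Writing $f^{(i)}$ for the $i$-th iterate of $f$, the fast-growing and Hardy functions are
\begin{align*}
F_0(n)&=n+1,& F_{\alpha+1}(n)&=F_\alpha^{(n+1)}(n),& F_\xi(n)&=F_{\xi[n]}(n),\\
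H^0(n)&=n,& H^{\alpha+1}(n)&=H^\alpha(n+1),& H^\xi(n)&=H^{\xi[n]}(n),
\end{align*}
where $\xi$ is a limit. They satisfy $H^{\omega^\alpha}=F_\alpha$. Finally, $\Fe(n)=F_{\omega_{n+1}}(n)$. We use the following known facts.
\begin{compactenum}[(F1)]
\item The functions $F_\alpha$, for $\alpha\le\varepsilon_0$, are increasing. Each primitive recursive function is bounded on positive integers by some $F_k$ with $k$ finite. For each $\alpha<\varepsilon_0$ we have $F_\alpha(\Fe(n))\le\Fe(n+1)$ for all large $n$. The value $\Fe(n)$ is computable in time primitive recursive in that value. See \cite{bw,schmitz16}.
\item Let $\alpha<\varepsilon_0$ and $x\ge\max(\mc(\alpha),1)$. The longest sequence $\xi_0>\xi_1>\cdots$ of ordinals below $\omega^\alpha$ with $\mc(\xi_j)\le x+j$ has exactly $F_\alpha(x)-x$ terms. This is \cite[Theorem 3.3]{schmitz14} for the successor function.
\item If PA proves $\forall x\exists y\,\vartheta(x,y)$ with $\vartheta$ primitive recursive, then there is $\alpha<\varepsilon_0$ such that the least witness $y$ is at most $F_\alpha(x)$ for all large $x$ \cite{bw}.
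\end{compactenum}

The complexity class $\FE$ consists of the problems decidable in time $\Fe(p(n))$, where $p$ is computable in time $O(F_\alpha)$ for some $\alpha<\varepsilon_0$. Completeness refers to many-one reductions with the same kind of time bound as $p$ \cite{schmitz16}.

\subsection{A Density Theorem for Rank-Weighted Aggregation}\label{sec:density}

The next theorem is the technical core of the paper.

\begin{theorem}\label{th:density}
Let $w$ be regular and $0<x<1$. There are a constant $c$ and a closed interval $J$ with $x$ in its interior such that
\[
\operatorname{dist}(z,A_{n+c})\le2^{-\Fe(n)}\qquad\text{for all }z\in J\text{ and }n\in\mathbb N .
\]
\end{theorem}

The proof has three ingredients. First, three layers can approximate any number within $2^{-u}$ of $1$ up to an error $2^{-u^2}$, for large $u$. Second, $\ell$ layers can represent the ordinals below $\omega_\ell$ in their correct order, and each representing value can be adjusted slightly by means of the first construction. Third, we give a node children that represent a descending sequence of about $\Fe(n)$ ordinals. Sorting leaves these children in their order. Each child can then correct the error left by the previous ones, and thereby roughly square the number of correct bits.

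\subsection{Small Accepted Trees}\label{sec:small}

For upper bounds we need a quantitative form of the well-quasi-order theorem.

\begin{theorem}\label{th:small}
There is a constant $k$ with the following property. If a semialgebraic MGNN $\GN$ with $L$ layers accepts downwards a tree $T$ of height at most $L$, then it accepts downwards some $U\preceq T$ with $|U|\le\Fe(\|\GN\|+k)$.
\end{theorem}

To find $U$, we treat all large multiplicities in $T$ as infinite. Quantifier elimination over the reals gives a small accepted subtree of the resulting infinite tree. If it does not embed in $T$, we raise the standard for being large and start again. The infinite trees then decrease strictly, and an ordinal below $\varepsilon_0$ bounds the number of attempts.

\section{The Cost of Translation and Verification}\label{sec:main}

We begin with translation into logic. Theorem~\ref{th:small} gives the upper bound.

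\begin{theorem}\label{th:upper}
There are a constant $c$ and an algorithm which, given a semialgebraic MGNN $\GN$, computes an equivalent \EPGML{} formula in time $\Fe(\|\GN\|+c)$.
\end{theorem}

Theorem~\ref{th:density} shows that negation and unrestricted quantifiers do not lead to a better bound.

\begin{theorem}\label{th:lower}
Let $w$ be regular and $0<t<1$. There is a constant $c$ such that, for all $L\ge c$, every first-order formula that agrees with $\RN^{w,t}_L$ on all $L$-trees has quantifier rank at least $\Fe(L-c)$.
\end{theorem}

The bound transfers to other descriptions of the network. These include the positive-weight GNNs with truncated ReLU, into which every MGNN can be converted by \cite{wc}.

\begin{corollary}\label{cor:lower}
Let $w$ be regular and $0<t<1$. There is a constant $c$ such that, for all $L\ge c$, each of the following is at least $\Fe(L-c)$:
\begin{compactitem}
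\item the length of any \GML{} formula equivalent to $\RN^{w,t}_L$, with grades in binary;
\item the description length of any equivalent positive-weight GNN with rational parameters and truncated ReLU;
\item the number of nodes of some pointed graph $(G,v)$ that $\RN^{w,t}_L$ accepts, but rejects once any node other than $v$ is deleted.
\end{compactitem}
\end{corollary}

For fixed rational $\gamma$ and $t$, the network $\RN_L^{\gamma,t}$ has description length $O(L)$. Hence the worst-case length of a shortest \EPGML{} formula for a semialgebraic MGNN of description length at most $n$ is $\Fe(\Theta(n))$.

Acceptance by $\RN_L^{\gamma,t}$ is then a finite computation with rational numbers. The existence of translations can therefore be stated in the language of arithmetic, using any standard coding.

\begin{theorem}\label{th:pa}
Let $\gamma,t\in(0,1)$ be rational. The following statement is true and is not provable in PA:
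\begin{quote}
For every $L$ there is a first-order formula that holds in exactly those pointed graphs that $\RN_L^{\gamma,t}$ accepts.
\end{quote}
The same holds with \EPGML{} in place of first-order logic.
\end{theorem}

One might hope to verify networks directly, without constructing formulae. For equivalence, no algorithm can avoid the cost.

\begin{theorem}\label{th:equiv}
Equivalence of semialgebraic MGNNs is $\FE$-complete. For each rational $\gamma\in(0,1)$, it is $\FE$-hard already for networks with simple layers, non-negative integer matrices, rational biases, truncated ReLU, and aggregations $\SUM$ and $\DISC_\gamma$.
\end{theorem}

In the reduction, the density theorem supplies a tiny positive feature $\epsilon$. The interval $[0,1]$ then serves as a counter with about $1/\epsilon$ states, which is enough to test a Diophantine equation that describes a long computation.

\section{Conclusion}

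We have determined the worst-case cost of translating semialgebraic MGNNs into logic, and the complexity of their equivalence problem. Both lie at level $\varepsilon_0$ of the fast-growing hierarchy, and the existence of translations is unprovable in PA. Monotonicity therefore guarantees a finite explanation of a network, but any useful bound on its size must come from further properties of the architecture.

\smallskip\noindent
\textbf{Limitations }
The results concern exact arithmetic and exact equivalence on graphs of unbounded degree. They do not address floating-point networks or classification with a margin. The lower bounds use rank weights with infinite support, and make no claim about networks that use only $\SUM$, $\MAX$ and $\MKS$. The upper bounds do not cover transcendental activations, or networks whose classifiers are monotone although their layers are not.

\begin{thebibliography}{99}\small
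\bibitem{am} L.~Adleman and K.~Manders. Diophantine complexity. In \emph{FOCS}, 1976.
\bibitem{barcelo} P.~Barcel\'o, E.~V. Kostylev, M.~Monet, J.~P\'erez, J.~Reutter, and J.~P. Silva. The logical expressiveness of graph neural networks. In \emph{ICLR}, 2020.
\bibitem{blt} M.~Benedikt, C.-H. Lu, and T.~Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151. Conference version, with B.~Motik, in \emph{ICALP}, 2024.
\bibitem{bw} W.~Buchholz and S.~Wainer. Provably computable functions and the fast growing hierarchy. In \emph{Logic and Combinatorics}, Contemp. Math. 65, 1987.
\bibitem{collins} G.~E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In \emph{Automata Theory and Formal Languages}, LNCS 33, 1975.
\bibitem{dt} N.~Decker and D.~Thoma. On freeze LTL with ordered attributes. In \emph{FoSSaCS}, 2016.
\bibitem{enx} J.~Erickson, G.~Nivasch, and J.~Xu. Fusible numbers and Peano Arithmetic. In \emph{LICS}, 2021. arXiv:2003.14342.
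\bibitem{gd} H.~Gaifman and C.~Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In \emph{Logic and Algorithmic}, Monogr. Enseign. Math. 30, 1982.
\bibitem{grohe} M.~Grohe. The descriptive complexity of graph neural networks. \emph{TheoretiCS}, 3, 2024.
\bibitem{hss} C.~Haase, S.~Schmitz, and Ph.~Schnoebelen. The power of priority channel systems. \emph{Log. Methods Comput. Sci.}, 10(4), 2014.
\bibitem{kl} A.~Kolesnikov and C.~H. Lampert. Seed, expand and constrain: Three principles for weakly-supervised image segmentation. In \emph{ECCV}, 2016.
\bibitem{ls} R.~Lazi\'c and S.~Schmitz. The ideal view on Rackoff's coverability technique. \emph{Inf. Comput.}, 277, 2021.
\bibitem{mm} E.~W. Mayr and A.~R. Meyer. The complexity of the finite containment problem for Petri nets. \emph{J. ACM}, 28(3), 1981.
\bibitem{nunn} P.~Nunn, M.~S\"alzer, F.~Schwarzentruber, and N.~Troquard. A logic for reasoning about aggregate-combine graph neural networks. In \emph{IJCAI}, 2024.
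\bibitem{ph} I.~Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. \emph{J. Log. Lang. Inf.}, 14(3), 2005.
\bibitem{schmitz14} S.~Schmitz. Complexity bounds for ordinal-based termination. In \emph{Reachability Problems}, 2014. arXiv:1407.5896.
\bibitem{schmitz16} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Trans. Comput. Theory}, 8(1), 2016.
\bibitem{simpson} S.~G. Simpson. Nonprovability of certain combinatorial properties of finite trees. In \emph{Harvey Friedman's Research on the Foundations of Mathematics}, 1985.
\bibitem{tena} D.~Tena Cucala, B.~Cuenca Grau, B.~Motik, and E.~V. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. In \emph{KR}, 2023.
\bibitem{vj} R.~Valk and M.~Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. \emph{Acta Informatica}, 21, 1985.
\bibitem{wc0} P.~A. Wa{\l}\k{e}ga and B.~Cuenca Grau. Preservation theorems for unravelling-invariant classes: A uniform approach for modal logics and graph neural networks. arXiv:2602.01856, 2026.
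\bibitem{wc} P.~A. Wa{\l}\k{e}ga and B.~Cuenca Grau. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882, 2026.
\bibitem{wugu} H.~Wu and X.~Gu. Towards dropout training for convolutional neural networks. \emph{Neural Networks}, 71, 2015.
\bibitem{yager} R.~R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. \emph{IEEE Trans. Syst. Man Cybern.}, 18(1), 1988.
\end{thebibliography}

\appendix
\section*{Technical Appendix}

All primitive recursive bounds below are taken to be positive and non-decreasing.

\section{Proofs for Section~\ref{sec:locality}}

\begin{proof}[Proof of Proposition~\ref{pr:local}]
(a) By induction on $\ell$, a walk of length at most $L-\ell$ has the same $\ell$-th feature in the downward run as its last node has in $G$.

(b) An injective homomorphism $h$ maps the children of $u$ injectively to children of $h(u)$. Monotonicity of the layers gives $\lambda^{(\ell)}(u)\le\lambda^{(\ell)}(h(u))$ by induction on $\ell$.

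(c) By Hall's marriage theorem, the modal conjuncts of $\psi_U$ hold at $v$ iff $v$ has distinct neighbours $v_1,\dots,v_r$ with $(G,v_i)\models\psi_{U_i}$. The claim follows by induction on $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ltrees}]
In either run, a node at depth $j$ has feature $0$ after $\ell<L-j$ layers, since no node with label $1$ is within distance $\ell$. So when this node computes layer $L-j\ge1$, its parent, if any, contributes $0$. Entries equal to $0$ do not affect $\RANK_w$. By induction from the leaves, the feature $\lambda^{(L-j)}$ of a node at depth $j$ is the same in both runs. The second claim holds because a $(k+1)$-tree is a root with label $0$ above a finite multiset of $k$-trees.
\end{proof}

\section{Proofs for Section~\ref{sec:density}}

Fix a regular $w$. It is convenient to measure values by their distance from $1$ and to include limits. Let $Y_k\subseteq[0,1]$ be the closure of $\{1-a\mid a\in A_k\}$.

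We group the ranks into blocks. Let $i_0=0$, and let $i_{j+1}$ be the least index with $W_{i_{j+1}}\le W_{i_j}/2$. Put $V_j=W_{i_j}$ and $\nu_j=V_{j-1}-V_j$. Choose an integer $b\ge2$ with $2^{-b}\le\theta/2$. Then $V_0=1$ and
\begin{equation}\label{eq:blocks}
2^{-b}V_j\le V_{j+1}\le V_j/2,\qquad 2^{-bj}\le V_j\le\nu_j\le V_{j-1},
\end{equation}
where the second chain holds for $j\ge1$. The only property of the aggregation that we need is the following rule:
\begin{equation}\label{eq:rule}
\text{if }y_1\le\dots\le y_K\text{ lie in }Y_k,\text{ then }\sum_{j<K}\nu_jy_j+V_{K-1}y_K\in Y_{k+1}.
\end{equation}
To see this, aggregate $i_j-i_{j-1}$ copies of $1-y_j$ for each $j<K$, together with $n$ copies of $1-y_K$. The result lies in the closure of $A_{k+1}$, because $\RANK_w$ is continuous on multisets of a fixed size. Now let $n\to\infty$.

By \eqref{eq:rule}, we have $\{0,1\}=Y_0\subseteq Y_1\subseteq\cdots$, and $V_jy\in Y_{k+1}$ whenever $y\in Y_k$. In particular, $V_j\in Y_1$.

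\subsection{Fine Adjustments}

For $r,s\in[0,1]$, let $\lfloor r\rfloor_k$ be the largest element of $Y_k$ that is at most $r$, and let
\[
e_k(s)=\sup_{0\le r\le s}\bigl(r-\lfloor r\rfloor_k\bigr).
\]
This error is at most $s$, is non-decreasing in $s$, and is non-increasing in $k$.

\begin{lemma}\label{lem:fine}
There is $u_0\ge2$ such that $e_k(2^{-u})\le2^{-u^{k-1}}$ for all $k\ge2$ and all reals $u\ge u_0$.
\end{lemma}

\begin{proof}
Since $Y_1$ contains all $V_j$, \eqref{eq:blocks} gives $e_1(s)\le(1-2^{-b})s$. Define $\eta>0$ by $1-2^{-b}=2^{-b\eta}$.

Let $k\ge1$, $u\ge0$ and $K=\lfloor u/b\rfloor+1$, so that $2^{-u}\le V_{K-1}$. Put $a_K=V_{K-1}$, $a_j=\nu_j$ for $0<j<K$, and $a_0=1$. By \eqref{eq:blocks}, $a_K\le\dots\le a_0$. Given $r_K\in[0,2^{-u}]$, define for $j=K,\dots,1$
\[
y_j=\lfloor r_j/a_j\rfloor_k,\qquad r_{j-1}=r_j-a_jy_j .
\]
We have $r_K/a_K\le1$ and
\[
0\le r_{j-1}/a_{j-1}\le r_{j-1}/a_j\le e_k(r_j/a_j)\le r_j/a_j .
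\]
Hence the $y_j$ are well defined and $y_1\le\dots\le y_K$. By \eqref{eq:rule}, $r_K-r_0\in Y_{k+1}$. The same inequalities give $r_0\le e_k^{(K)}(1)$, so
\begin{equation}\label{eq:iterate}
e_{k+1}(2^{-u})\le e_k^{(K)}(1).
\end{equation}

For $k=1$ they also give $r_{j-1}\le2^{-b\eta}r_j$, so $e_2(2^{-u})\le2^{-b\eta K-u}$. It follows that $e_2(1)\le2^{-b\eta}$ and $e_2(s)\le s^{1+\eta}$. Thus $e_2^{(i)}(1)\le2^{-b\eta(1+\eta)^{i-1}}$ for $i\ge1$. As $K$ grows linearly with $u$, there is $u_0\ge2$ with $e_2^{(K-1)}(1)\le2^{-u^2}$ for all $u\ge u_0$.

For such $u$ and $k\ge2$, \eqref{eq:iterate} yields $e_{k+1}(2^{-u})\le e_k(2^{-u^2})$. The lemma follows by induction on $k$, starting from $e_2(2^{-u})\le2^{-u}$.
\end{proof}

\subsection{Representing Ordinals}

\begin{lemma}\label{lem:code}
For all $\ell$ and $\alpha<\omega_\ell$ there are reals $D_\ell(\alpha)\ge0$ and $s_\ell(\alpha)$, and a natural number $m_\ell(\alpha)$, such that:
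\begin{compactenum}[(a)]
\item $D_\ell(\alpha)+2^{-m_\ell(\alpha)}$ is at most $1$, and is at most $D_\ell(\beta)$ for every $\beta<\alpha$;
\item $2^{-2m_\ell(\alpha)}\le s_\ell(\alpha)\le1$, and $D_\ell(\alpha)+s_\ell(\alpha)y\in Y_{k+\ell}$ for all $k$ and $y\in Y_k$;
\item $m_\ell(\alpha)+1\le(2b)^\ell|\alpha|$.
\end{compactenum}
\end{lemma}

\begin{proof}
For $\ell=0$ put $D_0(0)=m_0(0)=0$ and $s_0(0)=1$. Now let $\alpha=\omega^{\alpha_1}+\dots+\omega^{\alpha_n}<\omega_{\ell+1}$ and put $\alpha_{n+1}=0$. Thus $\alpha_1,\dots,\alpha_{n+1}$ are the exponents of $\alpha+1$. The \emph{list} $y_1,\dots,y_P$ of $\alpha$ consists of $m_\ell(\alpha_i)+1$ copies of $D_\ell(\alpha_i)$, for $i=1,\dots,n+1$ in turn. By the inductive hypothesis it is non-decreasing. Pad it with $y_j=1$ for $j>P$, and define
\[
D_{\ell+1}(\alpha)=\sum_{j\ge1}\nu_jy_j=\sum_{j\le P}\nu_jy_j+V_P,\qquad m_{\ell+1}(\alpha)=bP,\qquad s_{\ell+1}(\alpha)=\nu_Ps_\ell(0).
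\]

(a) Compare the list of $\alpha$ with the list of some $\beta<\alpha$, or with the empty list, whose padded sum is $1$. Normal forms are ordered lexicographically. So there is a first $i\le n+1$ at which the other sequence of exponents differs from that of $\alpha+1$, and there it is smaller or has ended. Let $Q$ be the number of list entries contributed by $\alpha_1,\dots,\alpha_{i-1}$, and write $D=D_\ell(\alpha_i)$ and $m=m_\ell(\alpha_i)$. The two lists agree up to position $Q$. The next $m+1$ entries of the list of $\alpha$ equal $D$. All entries of the other padded list after position $Q$ are at least $D+2^{-m}$. The other sum therefore exceeds $D_{\ell+1}(\alpha)$ by at least
\[
V_Q(D+2^{-m})-(V_QD+V_{Q+m+1})\ \ge\ V_Q2^{-m-1}\ \ge\ 2^{-b(Q+m+1)}\ \ge\ 2^{-bP}.
\]

(b) Replace the entry $y_P=D_\ell(0)$ by $D_\ell(0)+s_\ell(0)y$. The list remains non-decreasing, and its entries lie in $Y_{k+\ell}$ by the inductive hypothesis. Apply \eqref{eq:rule} with $K=P+1$. For the lower bound on $s_{\ell+1}(\alpha)$, note that $\nu_P\ge2^{-bP}$ and $2m_\ell(0)\le bP$.

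(c) We have $P\le(2b)^\ell\sum_{i\le n+1}|\alpha_i|=(2b)^\ell|\alpha|$, and $bP+1\le2bP$.
\end{proof}

\subsection{A Long Chain of Corrections}

We first obtain the required precision on a short interval that depends on $n$.

\begin{lemma}\label{lem:chain}
Let $n$ be sufficiently large, $\ell=n+3$ and $B=(4b)^\ell$. There is $X\in[0,1]$ such that $\operatorname{dist}(X+r,Y_{\ell+4})\le2^{-\Fe(n)}$ for all $r\in[0,2^{-4B^2}]$.
\end{lemma}

\begin{proof}
Evaluate $\Fe(n)=H^{\omega_{n+2}}(n)$ by the defining equations of the Hardy functions. This gives expressions $H^{\alpha_j}(n_j)$ with
\[
\omega_{n+2}=\alpha_1>\alpha_2>\dots>\alpha_m=0,\qquad n_j\le n+j-1,\qquad n_m=\Fe(n).
\]
Hence $n+m\ge\Fe(n)$. Induction on a limit ordinal $\xi$ shows $|\xi[x]|\le(x+1)|\xi|$. Therefore $|\alpha_{j+1}|\le(n+j)|\alpha_j|$, while $|\alpha_1|=\ell+1$.

Write $D_j$, $s_j$ and $\mu_j$ for $D_\ell(\alpha_j)$, $s_\ell(\alpha_j)$ and $m_\ell(\alpha_j)$. For large $n$ and all $j\ge1$, each of $n+j$, $bj$ and $u_0$ is at most $B^{2^j}$. By induction on $j$, so is $2(2b)^\ell|\alpha_j|$, and hence so is $2\mu_j$. Put $p_j=4B^{2^j}$. Then
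\[
bj+2\mu_j\le p_j/2,\qquad u_0\le p_j/2,\qquad (p_j/2)^2=p_{j+1},\qquad p_{m+1}\ge\Fe(n).
\]

Let $X=\sum_{j\le m}\nu_jD_j+V_m$. Given $r_1=r\in[0,2^{-p_1}]$, define for $j=1,\dots,m$
\[
y_j=\Bigl\lfloor\frac{r_j}{\nu_js_j}\Bigr\rfloor_3,\qquad r_{j+1}=r_j-\nu_js_jy_j .
\]
Suppose $0\le r_j\le2^{-p_j}$. Since $\nu_js_j\ge2^{-bj-2\mu_j}$, the quotient is at most $2^{-p_j/2}$. By Lemma~\ref{lem:fine}, $0\le r_{j+1}\le e_3(2^{-p_j/2})\le2^{-p_{j+1}}$. By induction, $r_{m+1}\le2^{-\Fe(n)}$.

By Lemma~\ref{lem:code}(b), the numbers $D_j+s_jy_j$ lie in $Y_{\ell+3}$. As $s_jy_j\le2^{-p_j/2}\le2^{-\mu_j}$, Lemma~\ref{lem:code}(a) gives $D_j+s_jy_j\le D_{j+1}$ for $j<m$. So these numbers are non-decreasing in $j$. Append $1$ to them and apply \eqref{eq:rule}. This gives
\[
X+r-r_{m+1}=\sum_{j\le m}\nu_j(D_j+s_jy_j)+V_m\in Y_{\ell+4}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:density}]
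Call a point of $(0,1)$ \emph{rich} if it has a neighbourhood $J$ and a constant $c$ such that, for all large $n$, every $z\in J$ satisfies $\operatorname{dist}(z,Y_{n+c})\le2^{-\Fe(n)}$. As the sets $Y_k$ increase, enlarging $c$ extends this to all $n$. It suffices to show that every point of $(0,1)$ is rich.

\smallskip\noindent
\emph{Small points.} Fix a real $u\ge\max(u_0,(4b)^2)$, let $s=2^{-u}$, and fix $i$ with $V_i\le V_1s/4$. Let $n$ be large, and take $\ell$, $B$ and $X$ from Lemma~\ref{lem:chain}. For $z\in[V_1s/2,V_1s]$ put
\[
z'=(z-\nu_1V_iX)/V_1\in[s/4,s],\qquad y=\lfloor z'\rfloor_{\ell+5}.
\]
Then $y\ge V_i$, because $V_i\in Y_1$ and $V_i\le s/4$. By Lemma~\ref{lem:fine}, $z'-y\le2^{-u^{\ell+4}}\le2^{-8B^2}$. Hence
\[
z=\nu_1V_i(X+r)+V_1y\quad\text{with}\quad0\le r\le2^{-8B^2}/V_i\le2^{-4B^2},
\]
where the last inequality holds for large $n$. Choose $y'\in Y_{\ell+4}$ within $2^{-\Fe(n)}$ of $X+r$. We have $V_iy'\in Y_{\ell+5}$ and $V_iy'\le y$. By \eqref{eq:rule}, $\nu_1V_iy'+V_1y$ lies in $Y_{\ell+6}=Y_{n+9}$, and it is within $2^{-\Fe(n)}$ of $z$. By varying $u$, we see that all sufficiently small positive numbers are rich.

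\smallskip\noindent
\emph{All points.} Let $Y=\bigcup_kY_k$. By \eqref{eq:rule}, if $z$ is rich, $y\in Y$ and $z<y$, then $\nu_1z+V_1y$ is rich. Moreover, $Y$ is closed under the contractions $y\mapsto V_1y$ and $y\mapsto\nu_1y+V_1$. Their images of $[0,1]$ cover $[0,1]$, so $Y$ is dense in $[0,1]$.

Given $x\in(0,V_1]$, choose $y\in Y$ slightly below $x/V_1$. Then $z=(x-V_1y)/\nu_1$ is positive, smaller than $y$, and small enough to be rich. So $x=\nu_1z+V_1y$ is rich. Finally, the map $x\mapsto\nu_1x+V_1$ preserves richness and multiplies $1-x$ by $\nu_1=1-V_1$. The images of $(0,V_1]$ under its iterates therefore cover $(0,1)$.
\end{proof}

\section{Proofs for Section~\ref{sec:small}}

\subsection{Starred Trees}

A \emph{starred tree} $S$ is a finite tree in which some nodes other than the root are starred. The other nodes are \emph{plain}. For $1\le n\le\omega$, the tree $S[n]$ is obtained by replacing, from the leaves upwards, the subtree at each starred node by $n$ copies. We write $S\preceq S'$ if $S[\omega]$ embeds in $S'[\omega]$. We identify a child with the subtree rooted at it.

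For a tree $T$ and $q\ge1$, the \emph{saturation} $\sat_q(T)$ is defined recursively. First saturate the children of the root. Then replace each isomorphism class that contains at least $q$ of the resulting children by one starred member.

\begin{lemma}\label{lem:sat}
Let $T$ have height at most $L$ and labels in $\{0,1\}^d$, and let $S=\sat_q(T)$.
\begin{compactenum}[(a)]
\item The size of $S$, and the number of possible $S$, are bounded by a primitive recursive function of $q+L+d$.
\item $S[q]\preceq T\preceq S[n]$ for all large $n$. Every tree with at most $q$ nodes that embeds in $S[\omega]$ embeds in $T$.
\item $\sat_{q'}(T)\preceq S$ for $q'\ge q$.
\item For finite $n\ge q$, the pointed graphs $T$ and $S[n]$ satisfy the same first-order formulae of quantifier rank at most $q$.
\end{compactenum}
\end{lemma}

\begin{proof}
(a) If there are $M$ saturations of height at most $h$, then there are at most $2^d(q+1)^M$ of height at most $h+1$. Their roots have at most $qM$ children.

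(b) The first claim follows by induction on the height. A tree with at most $q$ nodes meets at most $q$ copies in any family of sibling copies, so it embeds in $S[q]$.

(c) We show by induction that $\sat_{q'}(T)$ both determines $\sat_q(T)$ and embeds in it. Call children \emph{$q$-similar} if they have the same $q$-saturation. By the inductive hypothesis, $q'$-similarity refines $q$-similarity. The sizes of the finer classes, capped at $q'$, determine those of the coarser classes, capped at $q$. A coarse class with fewer than $q$ members stays plain in both saturations, and we embed its members one by one. A larger class has infinitely many copies in $S[\omega]$, which can receive the countably many corresponding children of $\sat_{q'}(T)[\omega]$.

(d) Suppose a node has at least $q$ isomorphic children, and we add one more. Duplicator wins the $q$-round Ehrenfeucht--Fra\"iss\'e game between the two trees by matching each newly visited copy with an unvisited copy. Such additions and their inverses, applied from the leaves upwards, turn $T$ into $S[n]$.
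\end{proof}

\begin{lemma}\label{lem:pump}
There is a primitive recursive $f$ with the following property. If a semialgebraic MGNN $\GN$ accepts $S[n]$ downwards for some finite $n$, then it does so for all finite $n\ge f(\|\GN\|+|S|)$.
\end{lemma}

\begin{proof}
All copies in $S[n]$ of a node of $S$ have the same features. Introduce a real variable for each node of $S$, each layer and each component. Every aggregation is applied to values $x_j$ with multiplicities $m_j\in\{1,n\}$. Here $\SUM$ returns $\sum_jm_jx_j$. The result of $\MAX$ does not depend on $n$, and neither does that of $\MKS$ once $n\ge k$. If $x_1\ge x_2\ge\cdots$, then $\DISC_\gamma$ returns
\[
\sum_jx_j(1-\gamma^{m_j})\prod_{i<j}\gamma^{m_i},
\]
and we take a disjunction over the possible orders. So, for $n\ge2^{\|\GN\|}$, acceptance of $S[n]$ is expressed by one formula over the real field, evaluated at $n$ and at $\gamma^n$ for the discount factors $\gamma$ of $\GN$.

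Quantifier elimination over the reals is primitive recursive \cite{collins}. It turns this formula into a Boolean combination of polynomial sign conditions. After substituting and collecting terms, each polynomial is zero or has the form $\sum_jP_j(n)\beta_j^n$, with non-zero integer polynomials $P_j$ and rationals $\beta_1>\beta_2>\dots>0$. Beyond its largest real root, $P_1(n)$ is a non-zero integer of constant sign. Also $\sum_{j>1}|P_j(n)|(\beta_j/\beta_1)^n<1$ for all $n$ beyond a bound that is primitive recursive in these data. Hence all signs, and with them acceptance, are constant for $n\ge f(\|\GN\|+|S|)$, with $f$ primitive recursive. By Proposition~\ref{pr:local}(b), acceptance for some $n$ implies acceptance for all larger $n$.
\end{proof}

\subsection{An Ordinal Rank}

A starred tree is \emph{normal} if no node has distinct children $J,J'$ with $J'$ starred and $J\preceq J'$. Deleting such a $J$ gives a tree that is $\preceq$-equivalent to the original, since the copies of $J$ and $J'$ together fit into the copies of $J'$. So every starred tree is $\preceq$-equivalent to a normal one that is no larger.

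We define the \emph{rank} $\rho(S)$ recursively. A child $J$ of the root has \emph{weight} $\omega^{\rho(J)}$ if it is plain and $\omega^{\rho(J)+1}$ if it is starred, and $\rho(S)$ is the natural sum of these weights. By induction, $\mc(\rho(S))\le|S|$, and $\rho(S)<\omega_{L+1}$ if $S$ has height at most $L$.

\begin{lemma}\label{lem:rank}
If $S$ is normal and $S\preceq S'$, then $\rho(S)\le\rho(S')$, and equality implies $S'\preceq S$.
\end{lemma}

\begin{proof}
We use induction on the height of $S$. Fix an embedding of $S[\omega]$ in $S'[\omega]$. Assign each child $J$ of the root of $S$ to a child $J'$ of the root of $S'$ such that a copy of $J$ is mapped into a copy of $J'$. If $J$ is starred, we can choose $J'$ starred, as there are only finitely many plain children. By the inductive hypothesis, $\rho(J)\le\rho(J')$.

Consider a child $J'$ of the root of $S'$. We claim that the natural sum of the weights assigned to it is at most its own weight. We also claim that equality requires an assigned child $J$ of the same kind, plain or starred, with $J'\preceq J$.

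If $J'$ is plain, then at most one child is assigned to it, and that child is plain. The inductive hypothesis gives both claims. Suppose $J'$ is starred and receives a starred $J$ of the same rank. Then $J'\preceq J$, so any other child assigned to $J'$ would embed in $J$. Normality excludes this. In the remaining case, all weights assigned to $J'$ are powers of $\omega$ smaller than $\omega^{\rho(J')+1}$, and so their natural sum is smaller too.

Summing over $J'$ gives $\rho(S)\le\rho(S')$. If equality holds, then it holds for each $J'$. The embeddings $J'\preceq J$ then combine to give $S'\preceq S$.
\end{proof}

The next lemma is a standard slowing-down argument.

\begin{lemma}\label{lem:length}
Let $x\ge k\ge1$, and let $\beta_0>\dots>\beta_{r-1}$ be ordinals below $\omega_{x+2}$ with $\mc(\beta_i)+k\le F_k^{(i)}(x)$. Then $F_k^{(r)}(x)\le\Fe(x)$.
\end{lemma}

\begin{proof}
Put $x_i=F_k^{(i)}(x)$. By (F2), for each $i$ there is a descending sequence of ordinals $\xi_{i,j}<\omega^k$, for $0\le j<x_{i+1}-x_i$, with $\mc(\xi_{i,j})\le x_i+j$. List the ordinals $\omega^k\cdot\beta_i+\xi_{i,j}$ in lexicographic order of $(i,j)$. They form a descending sequence of length $x_r-x$ below $\omega^k\cdot\omega_{x+2}=\omega_{x+2}$. Since $\mc(\omega^k\cdot\beta_i)\le\mc(\beta_i)+k$, the term with index $x_i-x+j$ has maximal coefficient at most $x_i+j$. By (F2), $x_r-x\le F_{\omega_{x+1}}(x)-x$.
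\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Let $f$ be as in Lemma~\ref{lem:pump}. By Lemma~\ref{lem:sat}(a) and (F1), there is $k\ge1$, independent of $\GN$ and $T$, such that for all $q\ge\|\GN\|$ and $S=\sat_q(T)$,
\[
|S|+q\le F_k(q)\qquad\text{and}\qquad\bigl|S[f(\|\GN\|+|S|)]\bigr|\le F_k(q).
\]
Put $x=\|\GN\|+k$, $q_i=F_k^{(i)}(x)$, $S_i=\sat_{q_i}(T)$ and $U_i=S_i[f(\|\GN\|+|S_i|)]$. Then $|U_i|\le q_{i+1}$. As $T$ embeds in some $S_i[n]$, Proposition~\ref{pr:local}(b) and Lemma~\ref{lem:pump} show that $U_i$ is accepted downwards.

Let $\alpha_i$ be the rank of a normal tree that is $\preceq$-equivalent to $S_i$ and no larger. Then $\mc(\alpha_i)+k\le q_{i+1}$. By Lemma~\ref{lem:sat}(c), $S_{i+1}\preceq S_i$. By Lemma~\ref{lem:rank}, either $\alpha_{i+1}<\alpha_i$ or $S_i\preceq S_{i+1}$. So there is a least $m$ with $S_m\preceq S_{m+1}$. The tree $U_m$ embeds in $S_{m+1}[\omega]$ and has at most $q_{m+1}$ nodes, so $U_m\preceq T$ by Lemma~\ref{lem:sat}(b). Finally, apply Lemma~\ref{lem:length} to $\omega_{L+1}>\alpha_0>\dots>\alpha_m$. This gives $|U_m|\le q_{m+2}\le\Fe(x)$.
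\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Size of Translations}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Compute $s=\Fe(\|\GN\|+k)$, with $k$ from Theorem~\ref{th:small}. Enumerate the trees $U$ of height at most $L$ with at most $s$ nodes, and test downward acceptance by quantifier elimination. Output the disjunction of $\psi_U$ over the accepted trees. It is equivalent to $\GN$ by Proposition~\ref{pr:local} and Theorem~\ref{th:small}. The running time is primitive recursive in $s$, so by (F1) it is at most $\Fe(\|\GN\|+c)$ for a suitable $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $i$ with $W_i<1$, and $j>i$ with $W_j<\min(W_i,1-t)$. The numbers $a=1-W_i$ and $a'=W_i-W_j$ are positive, and $t<a+a'\le1$. So there are $0<x'<x<1$ with $ax+a'x'=t$. Theorem~\ref{th:density} gives closed intervals $J$ and $J'$ around $x$ and $x'$. They can share one constant $c_0$, since the closures of the $A_k$ increase. Shrink them so that they are disjoint and $(t-az)/a'\in J'$ for all $z\in J$. Let $\kappa>0$ be the length of $J$.

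Let $n$ be large, and put $k=n+c_0$, $L=k+1$, $q=\Fe(n-1)$ and $\delta=2^{-\Fe(n)}$. Let $M$ be the number of $q$-saturations of $k$-trees. By Lemma~\ref{lem:sat}(a) and (F1), $M\le\Fe(n)$. Hence $a\kappa/(2M)>2\delta$ for large $n$.

Take $M+1$ points of $J$ spaced $\kappa/M$ apart. For each, choose a $k$-tree whose value is within $2\delta$ of it. Two of these trees, $T$ and $T'$, have the same $q$-saturation. Let their points be $z<z'$. Choose a $k$-tree $R$ whose value is within $2\delta$ of
\[
\bigl(t-a(z+z')/2\bigr)/a'\in J'.
\]
For large $n$, this value is smaller than those of $T$ and $T'$.

Let $C$ be the $L$-tree whose root has $i$ copies of $T$ and $j-i$ copies of $R$ as children. Define $C'$ in the same way from $T'$. The value of $C$ is $a$ times that of $T$ plus $a'$ times that of $R$. It is therefore at most $t-a(z'-z)/2+2\delta<t$. Likewise, the value of $C'$ is at least $t+a(z'-z)/2-2\delta>t$. So $\RN_L^{w,t}$ rejects $C$ and accepts $C'$.

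However, $\sat_q(C)=\sat_q(C')$. By Lemma~\ref{lem:sat}(d), no formula of quantifier rank at most $q=\Fe(L-c_0-2)$ distinguishes them. This holds for all large $L$, and the theorem follows by taking $c$ large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
By Theorem~\ref{th:lower} and (F1), it suffices to show that a bound $s$ on any of the three quantities gives an equivalent first-order formula of quantifier rank $2^{s^{O(1)}}$. For \GML{} this is the standard translation.

In a positive-weight GNN of description length $s$ with truncated ReLU, the parameters have a common denominator $D\le2^s$. All features are multiples of $D^{-s}$ in $[0,1]$. Let $K=2^{s+1}D^{s+1}$. Under $\SUM$, a group of $K$ neighbours with the same feature vector either contributes nothing to a given output component or raises it to $1$. Under $\MAX$ and $\MKS$, copies beyond the first $K\ge k$ are ignored. So each layer depends only on multiplicities capped at $K$. By induction, each possible feature vector is defined by a \GML{} formula of depth at most $s$ with grades at most $K$. Its translation has quantifier rank at most $sK$.

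Finally, suppose that every accepted pointed graph that is minimal under node deletion has at most $s$ nodes. By monotonicity, a pointed graph is accepted iff it contains one of these as an induced subgraph with the same distinguished node. This can be said with $s$ quantifiers.
\end{proof}

\subsection{Unprovability}

\begin{proof}[Proof of Theorem~\ref{th:pa}]
Both statements are true by Theorem~\ref{th:upper}. They have the form $\forall\exists\forall$, so we must bound the last quantifier before applying (F3). Write $\RN_L$ for $\RN_L^{\gamma,t}$.

\smallskip\noindent
\textbf{Claim.} There is a primitive recursive $g$ with the following property. Let $q\ge1$ and let $\varphi$ have quantifier rank at most $q$. If $\varphi$ agrees with $\RN_L$ on all $L$-trees with at most $g(L+q)$ nodes, then it agrees with $\RN_L$ on all $L$-trees.

\smallskip
Let $T$ be an $L$-tree, $S=\sat_q(T)$ and $n=\max(q,f(\|\RN_L\|+|S|))$, with $f$ from Lemma~\ref{lem:pump}. Both $S[q]$ and $S[n]$ are $L$-trees, so Proposition~\ref{pr:ltrees} applies to them. By Lemma~\ref{lem:sat}(a), their sizes have a primitive recursive bound $g(L+q)$. By Lemma~\ref{lem:sat}(d), $\varphi$ has the same truth value on $T$, $S[q]$ and $S[n]$. If it is true, then $S[q]$ is accepted, and so is $T\succeq S[q]$. If it is false, then $S[n]$ is rejected. By Lemma~\ref{lem:pump}, every $S[n']$ is rejected, and so is $T$, which embeds in one of them. This proves the claim.

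\smallskip
Let $\vartheta(L,y)$ say that $y\ge1$ and that some first-order formula with code and quantifier rank at most $y$ agrees with $\RN_L$ on all $L$-trees with at most $g(L+y)$ nodes. This predicate is primitive recursive. If PA proved the statement of the theorem, it would prove the weaker statement $\forall L\exists y\,\vartheta(L,y)$. By (F3), the least witness would be at most $F_\alpha(L)$ for some $\alpha<\varepsilon_0$ and all large $L$.

By the claim and Theorem~\ref{th:lower}, which we use outside PA, every witness is at least $\Fe(L-c)$. But (F1) gives $F_\alpha(L)<F_\alpha(\Fe(L-c-1))\le\Fe(L-c)$ for large $L$, a contradiction. The statement for \EPGML{} implies the first-order one in PA, through the standard translation, so it is unprovable too.
\end{proof}

\subsection{Complexity of Equivalence}

We use the following bounded form of the Davis--Putnam--Robinson--Matiyasevich theorem \cite{am,gd}. For every Turing machine there are polynomials $P(a,\mathbf x)$ and $Q(a,\mathbf x)$ with natural coefficients, and a primitive recursive $f$, with two properties. The machine accepts $a\in\mathbb N$ iff $P(a,\mathbf x)=Q(a,\mathbf x)$ has a solution $\mathbf x\in\mathbb N^r$. If it accepts within $s$ steps, then some solution has $P(a,\mathbf x)\le f(a+s)$.

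\begin{proof}[Proof of Theorem~\ref{th:equiv}]
\emph{Membership.} Translate both networks by Theorem~\ref{th:upper}. Inequivalence of two \GML{} formulae over our graphs is an instance of finite satisfiability for two-variable logic with counting, since symmetry and irreflexivity are expressible there. That problem is in NEXPTIME \cite{ph}. By (F1), the total time on inputs of length $n$ is $\Fe(n+O(1))$.

\smallskip\noindent
\emph{Hardness.} Fix a problem in $\FE$, with inputs coded as numbers $a$, and a machine that decides it within $\Fe(p(a))$ steps. Take $P$, $Q$ and $f$ as above. Let $J$ and $c$ be given by Theorem~\ref{th:density} for $\DISC_\gamma$ and the point $1/2$. On input $a$, put
\[
n=\max(a,p(a),n_0),\qquad L=n+1+c,\qquad\delta=2^{-\Fe(n+1)}.
\]
By (F1), we can choose the constant $n_0$ so that always $1/2+3\delta\in J$ and $10f(2\Fe(n))^2\delta<1$. Substitute $a$ into $P$ and $Q$, take a new variable $x_{r+1}$, and let
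\[
E=P^2+Q^2+x_{r+1},\qquad E'=2PQ+1+x_{r+1}.
\]
Over the natural numbers, $E'>E$ iff $P=Q$.

We build two networks over the label bits $p_0,\dots,p_{r+1}$. All features lie in $[0,1]$, so a simple layer with truncated ReLU can carry any of them forward unchanged. The first $L$ layers apply $\DISC_\gamma$ to $p_0$ as in the rank network, giving a feature $h$. The next layer computes $e=\tr{h-1/2}$. All later layers use $\SUM$.

Call a node $v$ \emph{tidy} if each neighbour that carries one of $p_1,\dots,p_{r+1}$ has degree $1$. The Boolean feature
\[
\mathit{bad}(v)=\Bigl\langle\sum_{u\in N_G(v)}\bigl\langle\tr{p_1(u)+\dots+p_{r+1}(u)}+\tr{|N_G(u)|-1}-1\bigr\rangle\Bigr\rangle
\]
equals $1$ exactly at the nodes that are not tidy. Here the degree is the sum of a constant feature $1$. For a feature $g$ and $1\le i\le r+1$, three layers compute
\[
g_i(v)=\Bigl\langle\sum_{u\in N_G(v)}\Bigl\langle\Bigl\langle\sum_{u'\in N_G(u)}g(u')\Bigr\rangle+p_i(u)-1\Bigr\rangle\Bigr\rangle .
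\]
If $v$ is tidy and has $x_i$ neighbours that carry $p_i$, then $g_i(v)=\tr{x_ig(v)}$. For $x\in\mathbb N$ and $z,z'\ge0$ we have $\tr{x\tr z}=\tr{xz}$ and $\tr{\tr z+\tr{z'}}=\tr{z+z'}$. By iterating the construction and adding monomials, we obtain features that equal $\tr{eE}$ and $\tr{eE'}$ at every tidy node, where $E$ and $E'$ are evaluated at that node's counts $x_i$. The two networks have threshold $1$ and outputs
\[
\bigl\langle\tr{eE'}+\mathit{bad}\bigr\rangle\qquad\text{and}\qquad\Bigl\langle\bigl\langle\tr{eE'}+\tr{eE}-1\bigr\rangle+\mathit{bad}\Bigr\rangle .
\]
They have the form required by the theorem, and can be constructed in time elementary in $n$.

Both networks accept every node that is not tidy. At a tidy node they disagree iff $eE<1\le eE'$. This implies $E'>E$, so $P=Q$ has a solution and the machine accepts $a$.

Conversely, suppose the machine accepts $a$. Then $P=Q$ has a solution $x_1,\dots,x_r$ with $P\le f(2\Fe(n))$. Apply Theorem~\ref{th:density} at $1/2+3\delta$. It gives an $L$-tree, with respect to $p_0$, of value $1/2+\epsilon$ with $\delta\le\epsilon\le5\delta$. Since $2P^2\epsilon<1$, the number $x_{r+1}=\lceil1/\epsilon\rceil-1-2P^2$ is natural. Set all other label bits of the tree to $0$. For each $1\le i\le r+1$, attach to the root $x_i$ new leaves that carry only $p_i$. The result is still an $L$-tree with respect to $p_0$, its value is unchanged, and its root is tidy. At the root we have $e=\epsilon$, $E=\lceil1/\epsilon\rceil-1$ and $E'=\lceil1/\epsilon\rceil$. Hence $eE<1\le eE'$, and the networks disagree.

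So the networks are equivalent iff the machine rejects $a$. Since $\FE$ is closed under complement, equivalence is $\FE$-hard.
\end{proof}

\end{document}
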